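# Transfer with MDP Homomorphisms: The Price of a New Abstract State and the Limits of Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction learned in one task is rarely correct for the next, yet it often speeds up exploration. We determine how much it can help in the worst case. The agent sees the labels that an old abstraction assigns to visited states. It is also given a finite class of encoders containing an exact MDP homomorphism of the new task that refines those labels. The state space is arbitrary, and there is no simulator or exploratory data.

If the homomorphism needs at most $\Delta$ new abstract states, a near-optimal policy can be learned from $(\Delta^2|A|H)^\Delta$ episodes times a fixed polynomial, where $A$ is the finite action set and $H$ is the effective horizon. For deterministic abstract dynamics and binary rewards, the factor is $|A|^r$, where $r$ is the number of rounds of partition iteration started from the old abstraction. The exponents of $|A|H$ and $|A|$ are optimal up to an additive absolute constant. The algorithm is not computationally efficient.

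These gains cannot be chained in general. We construct a curriculum in which each task adds one abstract state, but any agent that must learn the abstractions itself needs exponentially many episodes.

## 1 Introduction

One reason to learn an abstraction is to reuse it. An agent that has solved an easy task should be able to travel through the abstract states of that task and begin exploring where its knowledge ends. Repeating this along a curriculum should put hard tasks within reach.

Biza and Platt [3] pursued this plan with MDP homomorphisms. They learn a homomorphism by partition iteration and turn its abstract states into options for the next task. Consider an idealized version of their domain with three pucks. Stacking two pucks requires three abstract states: no stack with an empty hand, no stack with a puck in hand, and a stack. This abstraction is wrong for stacking three pucks. It becomes right once its last block is split into three: a stack of two with an empty hand, a stack of two with a puck in hand, and a full stack. However large the space of images is, the new task adds only two abstract states.

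Their experiments show that such transfer works, but their analysis does not bound its cost. Nor does the existence of a small homomorphism settle the matter. Even when a known class contains one, learning can take exponentially many episodes [17].

We ask how the cost depends on the difference between the old and new abstractions. Throughout, the agent has a finite class of encoders that contains an exact homomorphism of the new task refining the old labels. Our contributions are as follows.

**#1:** We give an algorithm whose cost is exponential only in a known bound $\Delta$ on the number of new abstract states (Theorem 2). It needs $(\Delta^2H/\alpha)^\Delta$ episodes times a fixed polynomial, where $\alpha\ge 1/|A|$ is the smallest fraction of actions grouped into one abstract action. Transitions may be stochastic, and no separation between abstract states is assumed. The count $\Delta$ is local, so the new task may add many more than $\Delta$ states if recognized old states lie between them. For deterministic abstract dynamics with binary rewards, the factor is $\alpha^{-r}$, where $r$ bounds the rounds of partition iteration.

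**#2:** We show that both exponents are optimal up to an additive absolute constant (Theorem 3). Apart from factors depending on $\Delta$ alone, a new abstract state multiplies the worst-case cost by $|A|H$. In the deterministic binary case, a round of partition iteration multiplies it by $|A|$.

**#3:** We show that gradual growth of the abstraction does not make a curriculum learnable (Theorem 4). In our example, each task adds one state to the coarsest homomorphism and is easy given the labels of the previous one. An agent that instead sees the rewards of all the tasks needs exponentially many episodes.

## 2 Background

### 2.1 Reinforcement Learning

An MDP $M$ has a measurable state space $S$, a finite action set $A$, a transition kernel $P$, rewards $R:S\times A\to[0,1]$, a start distribution $\rho$ and a discount $\gamma\in(0,1)$. All maps are assumed measurable. We write $H=1/(1-\gamma)$ and normalize values to $[0,1]$:
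$$V^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$, where $V^*=\sup_\pi V^\pi$.

The agent learns from episodes, each of which starts from $\rho$ and lasts as long as the agent wishes. At every visited state $s$ it also sees a *label* $\phi(s)\in\{1,\dots,k\}$. The label stands for whatever is carried over from earlier tasks, such as the output of an old abstraction or a vector of old goal tests.

### 2.2 Abstraction with MDP homomorphisms

An *abstract MDP* $\bar M$ has a finite state set $Z$, finite action sets $B(z)$, rewards $\bar R(z,b)\in[0,1]$, transition laws $\bar P(z,b)$ on $Z$, and labels $o(z)\in\{1,\dots,k\}$.

**Definition 1.** An *$(n,\alpha)$-encoder* is a map $h(s,a)=(f(s),g_s(a))$ with two properties. The map $f$ is onto a set $Z$ of at most $n$ states. At every $s$, the map $g_s:A\to B(f(s))$ sends at least $\alpha|A|$ actions to each abstract action.

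Surjective maps $g_s$ always allow $\alpha=1/|A|$. When many actions have the same effect, as with pixel-wise grasping, $\alpha$ can be much larger.

**Definition 2** (after [21]). An encoder $h$ is a *homomorphism* from $(M,\phi)$ to $\bar M$ if, for all $(s,a)$, we have $\phi(s)=o(f(s))$ and $R(s,a)=\bar R(h(s,a))$, and the law of $f(s')$ under $s'\sim P(s,a)$ is $\bar P(h(s,a))$.

**Standing assumption.** The agent knows a finite class $\mathcal G$ of $(n,\alpha)$-encoders, with $k\le n$, that contains a homomorphism $h^*=(f^*,g^*)$ from $(M,\phi)$ to some $\bar M$. It knows neither $h^*$ nor $\bar M$.

Nothing is assumed about how the ground state moves within an abstract state. It may, for example, record the entire history. Next, we give two measures of what the labels miss.

**Definition 3.** A state of $\bar M$ is *recognized* if no other state has its label. For distinct $y,z$ with the same label, let $\mathrm{New}(y,z)$ consist of $y$, $z$ and all states reachable from them along paths that contain no recognized state. The *novelty* of $\bar M$ is
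$$\max_{y,z}\ \big(|\mathrm{New}(y,z)|-|o(\mathrm{New}(y,z))|\big),$$
or $0$ if there is no such pair.

The novelty is at most $|Z|-|o(Z)|$, the total number of splits that turn the old abstraction into the new one. It can be far smaller.

**Definition 4.** Let $\bar M$ be deterministic. Write $y\equiv_0z$ if the labels agree. Write $y\equiv_{t+1}z$ if $y\equiv_tz$ and the two states offer the same set of pairs (reward, $\equiv_t$-class of the next state). *Partition iteration ends within $r$ rounds* if $\equiv_r$ and $\equiv_{r+1}$ coincide.

## 3 Related Work

MDP homomorphisms were developed by Ravindran [21], and partition iteration by Givan et al. [11]. Wolfe and Barto [26] learn homomorphisms from experience using an output function, which resembles our labels. Biza and Platt [3] treat continuous states with deterministic dynamics. Their guarantee is asymptotic and assumes i.i.d. transitions.

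Learning is efficient when an abstraction preserving optimal values is known [7], but Modi et al. [17] proved an exponential lower bound when a bisimulation must be selected from a class. Positive results for unknown encoders use further structure. Block MDPs redraw the observation from the latent state at each step [8, 16, 1]. Results for exogenous noise use nearly deterministic latent dynamics [9] or resets to visited states [15]. We need none of these conditions. Other recent guarantees concern transfer between tasks with structured reward differences [4] and curricula for simulating semiautomata [20].

The closest bounds in form are those of Sekhari et al. [22]. For agnostic policy search in a ground MDP of rank $d$, they obtain an upper bound of order $H^{4d}|A|^{3d}$ and a lower bound of order roughly $(H/d)^{d/2}$. Our ground MDP has no rank bound, and our exponent counts only new states, but we assume realizability. Our first lower bound adapts their slowly advancing combination lock.

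For deterministic automata with fixed input names, Moore [18] bounded the length of distinguishing experiments. Vasilevskii [25] and Chow [5] showed that conformance testing is exponential only in the number of extra states, and Vaandrager and Melse [24] gave a local version. These results inspired our parameter. They rely on replaying one action sequence from different states, which is meaningless when action names depend on the state.

Our algorithm combines several known ideas:

- halving [13];
- tests on the common refinement of two partitions [27];
- optimistic Lipschitz extension of values [19];
- short random suffixes, as in revealing POMDPs [14].

Our distance follows the lax bisimulation metric [10, 23], with the Kantorovich distance replaced by a chain distance modeled on the Hellinger–Kantorovich distance [12]. This replacement is what lets our argument reach the exponent $\Delta$.

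## 4 Methods

The algorithm keeps a set of candidate models and a set of *anchors*, which are abstract states that it has already visited. It plans optimistically, follows the plan, and then acts randomly for a few steps to test the models. Like the options of [3], it thus travels first and explores afterwards. Anchors are compared with other states through their short-term behavior, so they remain useful after the model they came from is deleted.

The inputs include an integer $m\ge1$ and a number $\Lambda\ge1$, which Theorem 2 will specify. For $\varepsilon,\delta\in(0,1)$, set
$$\kappa=\frac{\varepsilon}{16H},\qquad \tau=\frac{\kappa}{2n^2},\qquad \eta=\frac{\kappa\tau\,\alpha^{(m+1)/2}}{36(m+1)\Lambda},\qquad L=\Big\lceil\frac{2(n+1)}{\eta^2}\Big\rceil .$$

### 4.1 Models and distances

A *model* $\theta$ is an encoder $h_\theta=(f_\theta,g_\theta)\in\mathcal G$ together with an abstract MDP on its range whose rewards and probabilities are multiples of $1/L$. The set $\Theta$ of all models satisfies
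$$\ln|\Theta|\le\ln|\mathcal G|+n\ln k+\tfrac{n(n+1)}{\alpha}\ln(L+1).$$

Let $\theta^*$ consist of $h^*$ and the following rounding of $\bar M$. Round all rewards and probabilities down, and give the remaining mass of each transition law to one state in its support. This creates no new transitions, so it does not increase the novelty. It leaves a deterministic $\bar M$ with binary rewards unchanged.

Let $\mathcal Z$ be the disjoint union of the state sets of all models. We use $o,\bar R,\bar P$ on all of $\mathcal Z$, and write $pF$ for the mean of $F$ under $p$. For $F:\mathcal Z\to[0,1]$, define
$$Q_F(z,b)=(1-\gamma)\bar R(z,b)+\gamma\bar P(z,b)F,\qquad TF(z)=\max_bQ_F(z,b).$$

Write $\mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard facts that $\mathrm{TV}\le\mathrm{hel}$, that $\mathrm{hel}^2$ is at most both $\|p-q\|_1$ and $\mathrm{KL}(p\|q)$, and that taking marginals does not increase $\mathrm{hel}$.

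For a pseudometric $d$ on $\mathcal Z$, let $W_d(p,q)$ be the minimum of $(\mathbb E\,d(x,x')^2)^{1/2}$ over couplings of $p$ and $q$. Define
$$K_d(p,q)=\inf\sum_{i}\min\{\mathrm{hel}(p_{i-1},p_i),\,W_d(p_{i-1},p_i)\},$$
where the infimum is over finite chains of distributions on $\mathcal Z$ leading from $p$ to $q$. This is a pseudometric, and it is nondecreasing in $d$.

Starting from $d_0\equiv0$, define for $u=(y,b)$ and $u'=(z,b')$
$$e_t(u,u')=\mathbf 1[o(y)\ne o(z)]+|\bar R(u)-\bar R(u')|+K_{d_t}(\bar P(u),\bar P(u')).$$
Let $d_{t+1}(y,z)$ be the Hausdorff distance, under $e_t$, between the state-action pairs at $y$ and those at $z$. By induction, these are pseudometrics and $d_t\le d_{t+1}$.

**Definition 5.** A model with optimal value function $V$ is *$(m,\Lambda)$-shallow* if $|V(y)-V(z)|\le\Lambda d_m(y,z)$ for all of its states $y,z$.

### 4.2 Testing a model

For each observed transition $(s,a,s')$, draw a bit $c$ with mean $R(s,a)$. The *outcome* for $\theta$ is $(\phi(s),c,f_\theta(s'))$. If $u=(z,b)=h_\theta(s,a)$, then $\theta$ predicts that the outcome has law
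$$\Gamma_\theta(u)=\delta_{o(z)}\otimes\mathrm{Ber}(\bar R(u))\otimes\bar P(u).$$
For $\theta^*$, the $\ell_1$ error of this prediction is at most $2(n+1)/L\le\eta^2$. Hence, at every $(s,a)$,
$$\mathrm{hel}\big(\text{outcome law for }\theta^*,\ \Gamma_{\theta^*}(h^*(s,a))\big)\le\eta. \tag{1}$$

Each exploratory episode ends with uniformly random actions $a_0,\dots,a_m$, which visit states $s_0,\dots,s_{m+1}$. Fix $\theta$, a second encoder $h'\in\mathcal G$ and a step $i\le m$. Call $(h_\theta(s_i,a_i),h'(s_i,a_i))$ the *cell*, and let $\mu$ be the joint law of the cell and the outcome at step $i$. This pair takes at most $C=2n^4/\alpha^2$ values.

Let $\mu^\theta$ have the same cell marginal as $\mu$, with the outcome drawn from the prediction of $\theta$. Put $\sigma_\theta(\mu)=\mathrm{hel}(\mu,\mu^\theta)$. Then $\sigma_\theta(\mu)^2$ is the average over cells of the squared Hellinger error of the prediction.

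The model *fails* if $\sigma_\theta(\hat\mu)>3\eta$ for some $h'$ and $i$, where $\hat\mu$ is the empirical version of $\mu$.

### 4.3 Exploration

Given anchors $X\subseteq\mathcal Z$, define an operator on functions $F:\mathcal Z\to[0,1]$ by
$$\mathcal BF(z)=\min\Big\{1,\ \min_{y\in X}\big[TF(y)+2\kappa+\Lambda d_m(y,z)\big]\Big\}.$$
It is monotone and a $\gamma$-contraction in the supremum norm. Its fixed point $U$ is $\Lambda$-Lipschitz for $d_m$, and $U\equiv1$ when $X$ is empty.

Let $J=n+1+\lceil\kappa^{-1}\ln|\Theta|\rceil$, and let $N$ be the least positive integer with
$$N\eta^2\ge C\ln(N+1)+\ln\big(4J(m+1)|\Theta||\mathcal G|/\delta\big).$$

> **Algorithm 1: Anchored Elimination**
>
> 1. Set $\Theta'\leftarrow\Theta$ and $X\leftarrow\emptyset$.
> 2. For each epoch $j=1,\dots,J$:
>    1. Compute the fixed point $U$ of $\mathcal B$.
>    2. Define $\pi_j$ as follows. At every step, draw a fresh $\theta$ uniformly from the current $\Theta'$. Choose an abstract action maximizing $Q_U$ at $f_\theta(s)$, and play a uniformly random action that $\theta$ maps to it.
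>    3. Collect $N$ episodes. In each, follow $\pi_j$, stopping before every step with probability $1-\gamma$. Then take $m+1$ uniformly random actions.
>    4. Delete from $\Theta'$ every model that fails on these episodes. If none remains, return any policy.
>    5. Choose any $\hat\theta\in\Theta'$. Add to $X$ every state $y$ of $\hat\theta$ for which $f_{\hat\theta}(s_0)=y$ in at least $\tau N$ episodes.
> 3. Estimate each $V^{\pi_j}$ from $N$ further episodes, using the reward of one action of $\pi_j$ at the same kind of stopping time. Return the policy with the best estimate.

The algorithm uses $2JN$ episodes, each of expected length at most $H+m+1$.

## 5 Proof of Correctness

We first prove two properties of the chain distance. We then show that small novelty, or a small number of rounds, makes a model shallow. Three lemmas about a single epoch lead to the main theorems.

**Lemma 1.** *Let $F:\mathcal Z\to[0,1]$ be $\Lambda$-Lipschitz for $d_t$, with $\Lambda\ge1$. Then $|pF-qF|\le\Lambda K_{d_t}(p,q)$. Consequently, $Q_F$ is $\Lambda$-Lipschitz for $e_t$, and $TF$ is $\Lambda$-Lipschitz for $d_{t+1}$.*

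*Proof.* Along one link of a chain, the mean of $F$ changes by at most $\mathrm{TV}\le\mathrm{hel}$, and also by at most $\Lambda W_{d_t}$. Summing over links gives the first claim. The others follow from the definitions of $e_t$ and the Hausdorff distance. ∎

**Lemma 2.** *Let $Y\subseteq\mathcal Z$, $V:Y\to[0,1]$, $\omega\ge0$ and $\lambda>0$. Suppose that $V(x)-V(x')\le\omega+\lambda d(x,x')^2$ for all $x,x'\in Y$. If $p$ and $q$ are supported on $Y$ and $K=K_d(p,q)$, then*
$$pV-qV\le\omega+\lambda K^2+K.$$

*Proof.* For $v>0$, define the Hopf–Lax envelope on $\mathcal Z$ by
$$V_v(x)=\min\Big\{1,\ \min_{y\in Y}\big[V(y)+d(x,y)^2/v\big]\Big\}.$$
It takes values in $[0,1]$ and is nonincreasing in $v$. On $Y$ we have $V_v\le V\le\omega+V_{1/\lambda}$. The triangle inequality and $(a+b)^2/(v+v')\le a^2/v+b^2/v'$ give
$$V_{v+v'}(x)\le V_v(x')+d(x,x')^2/v'. \tag{2}$$

Fix $w>K$ and a chain $q=p_0,\dots,p_l=p$ of length less than $w$. Choose positive numbers $w_0,\dots,w_l$ with sum $w$ such that, for $i\geq1$, link $i$ has length at most $w_i$. Put $v_i=(w_0+\dots+w_i)/(\lambda w)$.

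If link $i$ is measured by $W_d$, integrating (2) against an optimal coupling gives
$$p_iV_{v_i}\le p_{i-1}V_{v_{i-1}}+\lambda ww_i.$$
If it is measured by $\mathrm{hel}$, then
$$p_iV_{v_i}\le p_iV_{v_{i-1}}\le p_{i-1}V_{v_{i-1}}+w_i.$$
Summing over $i$ yields $pV_{1/\lambda}\le qV+\lambda w^2+w$. Let $w$ decrease to $K$. ∎

The next lemma is a quantitative form of partition iteration. Its proof splits a block where the value varies most, and loses only a factor $\Delta\sqrt H$ per split.

**Lemma 3.** *A model of novelty at most $\Delta$, where $\Delta\ge1$, is $\big(\Delta+1,\ 2\sqrt H(\Delta\sqrt H)^\Delta\big)$-shallow.*

*Proof.* Let $V$ be its optimal value function. States with different labels have $d_1\ge1$, so it suffices to consider distinct $y,z$ with the same label. Let $Y$ be the union of $\mathrm{New}(y,z)$ and the recognized states. All successors of states in $\mathrm{New}(y,z)$ lie in $Y$.

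Let $\Pi_0$ be the partition of $Y$ by label. Since $|Y|-|\Pi_0|\le\Delta$, it can be split at most $\Delta$ times, and each block has at most $\Delta+1$ states. Put $\Lambda_j=2\sqrt H(\Delta\sqrt H)^j$. We construct partitions $\Pi_j$, each obtained from the previous one by a single split, such that
$$|V(x)-V(x')|\le\Lambda_jd_{j+1}(x,x')\quad\text{whenever }\Pi_j\text{ separates }x\text{ and }x'. \tag{3}$$
This holds for $j=0$.

Given $\Pi_j$, let $\omega$ be the largest difference of values within a block. If $\omega=0$, the inequality in (3) holds for all pairs in $Y$, and we are done. This happens by $j=\Delta$ at the latest.

Otherwise, take $x,x'$ in one block with $V(x)-V(x')=\omega$. Both lie in $\mathrm{New}(y,z)$. For every pair in $Y$, the difference of values is at most
$$\max\{\omega,\ \Lambda_jd_{j+1}\}\le\omega+\frac{\Lambda_j^2}{4\omega}\,d_{j+1}^2 .$$
Put $\xi=d_{j+2}(x,x')$. Let $b$ be optimal at $x$, and choose $b'$ at $x'$ with $e_{j+1}((x,b),(x',b'))\le\xi$. Lemma 2 gives
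$$\omega\le Q_V(x,b)-Q_V(x',b')\le\gamma\omega+\xi+\frac{\Lambda_j^2\xi^2}{4\omega}.$$
Thus $\omega^2\le H\xi\omega+H\Lambda_j^2\xi^2/4$. Since $\Lambda_j\ge2\sqrt H$, it follows that
$$\omega\le H\xi+\tfrac12\sqrt H\Lambda_j\xi\le\sqrt H\Lambda_j\xi .$$

Join two states of this block when their $d_{j+2}$-distance is less than $\xi/\Delta$. A simple path has at most $\Delta$ edges, so $x$ and $x'$ lie in different components. Split off the component of $x$ to obtain $\Pi_{j+1}$.

Every newly separated pair has value difference at most $\omega$ and distance at least $\xi/\Delta\ge\omega/\Lambda_{j+1}$. Previously separated pairs still satisfy (3), because $d_j$ and $\Lambda_j$ are nondecreasing in $j$. ∎

**Lemma 4.** *A deterministic model with rewards in $\{0,1\}$, on which partition iteration ends within $r$ rounds, is $(r+1,1)$-shallow.*

*Proof.* Lemma 1, applied to $\min\{1,d_t(x,\cdot)\}$, gives $K_{d_t}(\delta_x,\delta_{x'})\ge\min\{1,d_t(x,x')\}$.

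We claim that $y\not\equiv_tz$ implies $d_{t+1}(y,z)\ge1$. This is clear for $t=0$. If $y$ and $z$ are first separated at round $t+1$, one of them has an action that differs from every action of the other, either in reward or in the $\equiv_t$-class of its successor. By induction, it has $e_{t+1}$-distance at least $1$ from all of those actions. This proves the claim.

Finally, $\equiv_r$ is stable under refinement, so value iteration assigns equal values to equivalent states. ∎

We now turn to the algorithm. The method of types [6, Theorem 11.2.1] states that the empirical law of $N$ independent draws on at most $C$ points satisfies
$$\Pr[\mathrm{KL}(\hat\mu\|\mu)>x]\le(N+1)^Ce^{-Nx}.$$
Given the past, the episodes of an epoch are i.i.d. By a union bound, with probability at least $1-\delta/2$,
$$\mathrm{hel}(\hat\mu,\mu)\le\eta\quad\text{for all epochs and all }\theta,h',i. \tag{4}$$
Assume (4) from now on. Then also $\mathrm{hel}(\hat\mu^\theta,\mu^\theta)\le\eta$, so $|\sigma_\theta(\hat\mu)-\sigma_\theta(\mu)|\le2\eta$.

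Within an epoch, let $\nu$ be the law of $s_0$, which is the discounted state occupancy of the epoch's policy. With $a$ uniform on $A$, define
$$D_\theta(s)=\Big(\alpha^{-1}\,\mathbb E_a\,e_m\big(h_\theta(s,a),h^*(s,a)\big)^2\Big)^{1/2}.$$
Here and below, $h^*$ and $f^*$ take their values in the model $\theta^*$.

**Lemma 5.** *The model $\theta^*$ is never deleted. For every $\theta$ and $s$, we have $d_{m+1}(f_\theta(s),f^*(s))\le D_\theta(s)$. Every $\theta$ that survives the epoch satisfies*
$$\|D_\theta\|_{L^2(\nu)}\le\beta:=\frac{\kappa\tau}{2\Lambda}.$$

*Proof.* The outcome law for $\theta^*$ depends only on $h^*(s,a)$. By (1), $\sigma_{\theta^*}(\mu)\le\eta$ for every $h'$ and $i$. Hence $\theta^*$ passes every test.

At any state $s$, each abstract action of either encoder covers at least an $\alpha$ fraction of $A$. Some ground action in that fraction has $e_t^2$ at most $\alpha^{-1}$ times the mean over $A$, and it supplies a matching abstract action of the other encoder. Therefore
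$$d_{t+1}(f_\theta(s),f^*(s))^2\le\alpha^{-1}\,\mathbb E_a\,e_t\big(h_\theta(s,a),h^*(s,a)\big)^2. \tag{5}$$
Taking $t=m$ proves the second claim.

Let $\theta$ survive, and take $h'=h^*$. Then $\sigma_\theta(\mu)\le5\eta$ at every step $i$. Fix $i$ and a cell $(u,u^*)$ of positive probability. Let $\chi$ be the Hellinger error of $\theta$ on this cell. The error of $\theta^*$ is at most $\eta$. We bound the three terms of $e_t(u,u^*)$.

- The observed label on the cell is that of $u^*$. If $u$ has another label, then $\chi=\sqrt2$. So the label term is at most $\chi$.
- Comparing both predictions with the law of the reward bit shows that the reward term is at most $\chi+\eta$.
- For the transition term, use the chain that starts at $\bar P(u)$, passes through the conditional laws of $f_\theta(s_{i+1})$ and $f^*(s_{i+1})$, and ends at $\bar P(u^*)$. Measure the outer links by $\mathrm{hel}$. Measure the middle link by $W_{d_t}$, using the coupling given by $s_{i+1}$.

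Together these give
$$e_t(u,u^*)\le3(\chi+\eta)+\mathbb E\big[d_t(f_\theta(s_{i+1}),f^*(s_{i+1}))^2\,\big|\,u,u^*\big]^{1/2}.$$

Let $x_t$ be the $L^2$ norm of $e_t(h_\theta(s_i,a_i),h^*(s_i,a_i))$ at step $i=m-t$. The norm of $\chi$ is at most $5\eta$. Minkowski's inequality and (5) give $x_0\le18\eta$ and $x_t\le18\eta+\alpha^{-1/2}x_{t-1}$. Thus
$$\|D_\theta\|_{L^2(\nu)}=\alpha^{-1/2}x_m\le18(m+1)\eta\,\alpha^{-(m+1)/2}=\beta. \qquad ∎$$

Call a state $z$ of $\theta^*$ *anchored* if $d_{m+1}(y,z)\le\kappa/\Lambda$ for some $y\in X$.

**Lemma 6.** *Every anchor is within $d_{m+1}$-distance $\kappa/\Lambda$ of a state of $\theta^*$. Every state $z$ of $\theta^*$ with $\nu(f^*=z)\ge2n\tau$ is anchored at the end of the epoch.*

*Proof.* By Lemma 5, every set of $\nu$-measure at least $\tau/2$ contains a state $s$ with
$$d_{m+1}(f_{\hat\theta}(s),f^*(s))\le\beta\sqrt{2/\tau}\le\kappa/\Lambda.$$
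By (4), the empirical frequency of $\{f_{\hat\theta}=y\}$ differs from its probability by at most $\eta\le\tau/2$.

If $y$ is added, then $\{f_{\hat\theta}=y\}$ has measure at least $\tau/2$, which proves the first claim. If $\nu(f^*=z)\ge2n\tau$, then $\{f_{\hat\theta}=y,\ f^*=z\}$ has measure at least $2\tau$ for some $y$. This $y$ is added, and it anchors $z$. ∎

**Lemma 7.** *Suppose that $\theta^*$ is $(m,\Lambda)$-shallow, with optimal value function $V$. Then $U\ge V$ on the states of $\theta^*$, and $U\le TU+4\kappa$ on anchored states.*

*Proof.* Extend $V$ to $\mathcal Z$ by
$$\tilde V(x)=\min\Big\{1,\ \min_z\big[V(z)+\Lambda d_m(z,x)\big]\Big\},$$
where $z$ ranges over the states of $\theta^*$. This function is $\Lambda$-Lipschitz for $d_m$. By shallowness, it agrees with $V$ on $\theta^*$.

For an anchor $y$, take the nearby state $z$ given by Lemma 6. By Lemma 1,
$$T\tilde V(y)\ge T\tilde V(z)-\kappa=\tilde V(z)-\kappa\ge\tilde V(y)-2\kappa.$$
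Hence $T\tilde V(y)+2\kappa+\Lambda d_m(y,x)\ge\tilde V(x)$ for all $x$, that is, $\mathcal B\tilde V\ge\tilde V$. Iterating the monotone contraction $\mathcal B$ gives $U\ge\tilde V$.

If $y$ anchors $z$, then $U(z)\le TU(y)+3\kappa\le TU(z)+4\kappa$, again by Lemma 1. ∎

**Theorem 1 (Correctness).** *Under the standing assumption, suppose that $\theta^*$ is $(m,\Lambda)$-shallow. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy. It uses at most*
$$\Lambda^2\alpha^{-m}\cdot\mathrm{poly}\big(n,\ m,\ 1/\alpha,\ H,\ 1/\varepsilon,\ \ln\Lambda,\ \ln|\mathcal G|,\ \ln(1/\delta)\big)$$
*episodes.*

*Proof.* Call an epoch *productive* if it deletes at least a $\kappa$ fraction of $\Theta'$ or anchors a new state of $\theta^*$. Since $\theta^*$ survives, there are at most $n+\kappa^{-1}\ln|\Theta|<J$ productive epochs.

Consider an unproductive epoch, with policy $\pi$ and optimistic function $U$. By Lemma 6, the states that are unanchored at its start have total $\nu$-measure at most $2n^2\tau=\kappa$. Lemma 7 therefore gives
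$$\mathbb E_{s\sim\nu}\big[U(f^*(s))-TU(f^*(s))\big]\le5\kappa. \tag{6}$$

Suppose that $\pi$ draws $\theta$ at state $s$ and plays $a$. Then $TU(f_\theta(s))=Q_U(h_\theta(s,a))$, so Lemma 1 gives
$$TU(f^*(s))-Q_U(h^*(s,a))\le\Lambda d_{m+1}(f_\theta(s),f^*(s))+\Lambda e_m(h_\theta(s,a),h^*(s,a)).$$
The action has density at most $1/\alpha$ with respect to the uniform law. By Cauchy–Schwarz and Lemma 5, the mean of the right side over $a$ is at most $2\Lambda D_\theta(s)$.

For a surviving $\theta$, the mean over $s\sim\nu$ is thus at most $2\Lambda\beta\le\kappa$. The draw of $\theta$ is independent of $s$. It selects a model deleted in this epoch with probability less than $\kappa$, and the left side is always at most $1$. Adding (6), we obtain
$$\mathbb E_{s\sim\nu,\,a\sim\pi}\big[U(f^*(s))-Q_U(h^*(s,a))\big]\le7\kappa. \tag{7}$$

By (1), every $F:\mathcal Z\to[0,1]$ satisfies
$$\big|(1-\gamma)R(s,a)+\gamma\,\mathbb E\,F(f^*(s'))-Q_F(h^*(s,a))\big|\le\eta.$$
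Telescoping this along an arbitrary policy with $F=\tilde V$ gives
$$V^*\le\mathbb E_\rho V(f^*(s))+H\eta\le\mathbb E_\rho U(f^*(s))+H\eta.$$
Telescoping along $\pi$ with $F=U$, and using (7), gives
$$\mathbb E_\rho U(f^*(s))-V^\pi\le H(7\kappa+\eta).$$
Thus $V^*-V^\pi\le8H\kappa=\varepsilon/2$.

The final estimates are unbiased. By Hoeffding's inequality, all of them are accurate to $\varepsilon/4$ except with probability $2Je^{-N\varepsilon^2/8}\le\delta/2$. The returned policy is then $\varepsilon$-optimal.

Finally, $\eta^{-2}$ equals $\Lambda^2\alpha^{-m}$ times a polynomial in the listed quantities, while $J$ and $N\eta^2$ are polynomially bounded. This bounds $2JN$. ∎

**Theorem 2 (Cost of transfer).** *There is a universal polynomial*
$$\mathsf p=\mathrm{poly}\big(n,\ 1/\alpha,\ H,\ 1/\varepsilon,\ \ln|\mathcal G|,\ \ln(1/\delta)\big)$$
*such that, under the standing assumption, an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from*

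1. *$(\Delta^2H/\alpha)^\Delta\,\mathsf p$ episodes, given a bound $\Delta\ge1$ on the novelty of $\bar M$;*
2. *$\alpha^{-r}\,\mathsf p$ episodes, if $\bar M$ is deterministic with rewards in $\{0,1\}$, given a bound $r$ on its rounds of partition iteration.*

*Proof.* We may assume $\Delta,r\le n$. For (1), Lemma 3 applies to $\theta^*$ and gives $m=\Delta+1$ and $\Lambda^2=4H(\Delta^2H)^\Delta$. For (2), Lemma 4 gives $m=r+1$ and $\Lambda=1$. Apply Theorem 1. ∎

## 6 Lower Bounds

Two questions remain.

1. Are the exponents in Theorem 2 necessary?
2. If each task of a curriculum adds one abstract state, can the agent keep the cost polynomial by learning the abstractions as it goes?

We say that an agent *succeeds* on a family of MDPs if, on each member, it returns a $1/6$-optimal policy with probability at least $1/2$.

### 6.1 The price of a new state

**Theorem 3.** *Let $|A|\ge2$, $\Delta\ge1$ and $H\ge\Delta+1$. There is a family satisfying the standing assumption, with $n=\Delta+2$, $\alpha=1/|A|$, novelty $\Delta$ and $\ln|\mathcal G|=O(\Delta\ln(|A|H))$, on which every successful agent needs at least*
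$$\frac14\Big(1+\frac{(|A|-1)(H-1)}{\Delta}\Big)^\Delta-5$$
*episodes. There is also a deterministic family with these parameters and binary rewards, on which partition iteration ends within $\Delta$ rounds and at least $|A|^\Delta/4-5$ episodes are needed. Both bounds hold even if the ground transition kernel is known.*

*Proof.* Take $p=\Delta/(H-1)$ for the first family and $p=1$ for the second. Put
$$q=\Big(1+\frac{|A|-1}{p}\Big)^{-\Delta},\qquad \ell=\lceil\log_{|A|}(1/q)\rceil.$$

*Construction.* A state $(w,i)$ consists of an action word and a counter $i\in\{0,\dots,\Delta\}$. Episodes start with the empty word and $i=0$. While $i<\Delta$, each action is appended to $w$, and $i$ increases with probability $p$. States with $i=\Delta$ are absorbing.

The secret $x$ is an infinite repetition of a word in $A^\ell$. A state is a goal if $i=\Delta$ and $w$ is a prefix of $x$. Both the reward and the label indicate whether the state is a goal.

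The encoder $h_x$ sends $(w,i)$ to $i$ if $w$ is a prefix of $x$, and to a dead state otherwise. At abstract states $i<\Delta$, it distinguishes the correct next letter from all other actions. Elsewhere it has one abstract action. This is a homomorphism. The goal is recognized and the other $\Delta+1$ states share a label, so the novelty is $\Delta$. For $p=1$, round $t$ separates state $\Delta-t$. The class of all $h_x$ has at most $|A|/q$ members.

Let $t^*$ be the time at which the counter reaches $\Delta$. It is a sum of $\Delta$ independent geometric variables, regardless of the actions. Hence $\mathbb E|A|^{-t^*}=q$, and
$$V^*=\mathbb E\gamma^{t^*}=\Big(1+\frac1{p(H-1)}\Big)^{-\Delta}\ge\frac1e.$$

*Hardness.* Draw $x$ uniformly. Compare the agent's run with a null run in which no state is a goal. The null run is independent of $x$, and the two coincide until a goal is visited.

A null episode spells a prefix of $x$ of length $t^*$ with probability at most $\mathbb E|A|^{-\min\{t^*,\ell\}}\le2q$. So $N$ episodes reveal a goal with probability at most $2Nq$.

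For the same reason, the policy returned by the null run has expected value at most $2q$. A $1/6$-optimal policy has value above $1/5$, which by Markov's inequality happens with probability at most $10q$. Success therefore requires $(2N+10)q\ge1/2$. ∎

### 6.2 Curricula with one new state per task

Consider several reward functions on one deterministic system. Their *coarsest homomorphism* is induced by the coarsest equivalence under which equivalent states offer the same set of pairs (reward vector, class of the next state).

**Theorem 4.** *For every $\ell\ge1$ there is a family of at most $4^\ell$ environments with the same known deterministic dynamics, $4\ell+4$ actions, $H=\ell+1$ and $2\ell+2$ binary reward functions, such that:*

1. *For each $j$, the coarsest homomorphism of the first $j$ tasks has exactly $j+1$ states.*
2. *If the labels are given by the coarsest homomorphism of the first $j-1$ tasks, task $j$ can be learned from $\mathrm{poly}(\ell,1/\varepsilon,\ln(1/\delta))$ episodes.*
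3. *An agent that knows the family and observes all $2\ell+2$ rewards on every transition, but has no labels, needs at least $2^{\ell-1}-5$ episodes to succeed on the last task.*

*Proof.* The states are action words, episodes start at the empty word, and each action appends itself. The tasks, in order, are $\mathsf P_0,\dots,\mathsf P_\ell,\mathsf Q_0,\dots,\mathsf Q_\ell$. An action *pays* a task if it gives reward $1$ in that task.

The secrets are $x,y\in\{0,1\}^\ell$. Rewards are determined by a hidden automaton that reads the action word. It has states $v$, $u_i$, $u_i'$ and $z_i$ for $0\le i\le\ell$, and it starts at $z_0$. The default behavior at every state is as follows.

| Action | Pays | Next state |
|---|---|---|
| $\mathrm{jump}_i$, $0\le i\le\ell$ | nothing | $u_i$ |
| $\mathrm{test}_{i,b}$, $1\le i\le\ell$, $b\in\{0,1\}$ | $\mathsf P_i$ | $v$ |
| $\mathrm{probe}_i$, $0\le i<\ell$ | $\mathsf Q_i$ | $v$ |
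| $\mathrm{move}_0$, $\mathrm{move}_1$, $\mathrm{look}$ | nothing | $v$ |

These are the only exceptions.

- At $u_0$ and $u_0'$, $\mathrm{look}$ pays $\mathsf P_0$.
- For $i\ge1$, $\mathrm{test}_{i,0}$ leads from $u_i$ to $u_{i-1}$, and $\mathrm{test}_{i,y_i}$ leads from $u_i'$ to $u_{i-1}'$.
- For $i<\ell$, $\mathrm{probe}_i$ leads from $z_i$ to $u_\ell'$, and $\mathrm{move}_{x_{i+1}}$ leads from $z_i$ to $z_{i+1}$.
- At $z_\ell$, $\mathrm{look}$ pays $\mathsf Q_\ell$ and returns to $z_\ell$.

*Proof of (1).* Associate the class $\{u_i,u_i'\}$ with task $\mathsf P_i$ and the class $\{z_i\}$ with task $\mathsf Q_i$. We claim that the coarsest homomorphism of the first $j$ tasks keeps their $j$ classes separate and merges all remaining states with $v$.

This partition is stable. The states $u_i$ and $u_i'$ offer the same pairs. At a state merged with $v$, an exceptional action pays none of the first $j$ tasks, and neither does the default that it replaces. It leads to some class $\{u_i,u_i'\}$ or to the class of $v$. The jumps already offer an unpaid transition to each of the former, and one of the moves offers an unpaid transition to $v$. So the state offers exactly the same pairs as $v$.

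No further merging is possible. Only $u_0$ and $u_0'$ can pay $\mathsf P_0$. Inductively, only $u_i$ and $u_i'$ can pay $\mathsf P_i$ while moving to a state inequivalent to $v$. For $i<\ell$, the same holds for $z_i$ and $\mathsf Q_i$. Only $z_\ell$ can pay $\mathsf Q_\ell$.

*Proof of (2).* By (1), each task splits one block in two, so its novelty is $1$. The homomorphisms for the different secrets form a class of at most $4^\ell$ encoders, with $\alpha\ge1/(4\ell+4)$. Apply Theorem 2.

*Proof of (3).* Draw $x$ and $y$ uniformly. Compare the real environment with a null environment whose automaton starts at $v$. The null rewards do not depend on the secrets. While the real automaton is at some $z_i$ or $u_i'$, the null automaton is at $v$. Once the real automaton leaves these states, the two agree forever.

Their rewards can thus differ only in an episode that begins with
$$\mathrm{move}_{x_1}\cdots\mathrm{move}_{x_\ell}\ \mathrm{look}$$
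or, for some $i<\ell$, with
$$\mathrm{move}_{x_1}\cdots\mathrm{move}_{x_i}\ \mathrm{probe}_i\ \mathrm{test}_{\ell,y_\ell}\cdots\mathrm{test}_{1,y_1}\ \mathrm{look}.$$
A fixed action word has at most one of these shapes, determined by its initial run of moves. It then matches the secrets with probability at most $2^{-\ell}$. So the real and null runs differ within $N$ episodes with probability at most $N2^{-\ell}$.

The optimal value of $\mathsf Q_\ell$ is $\gamma^\ell\ge1/e$. Any reward in this task requires guessing $x$, so the policy returned by the null run has expected value at most $2^{-\ell}$. As in Theorem 3, success requires $(N+5)2^{-\ell}\ge1/2$. ∎

### 6.3 Discussion

The first question has a positive answer. For fixed $\Delta$, Theorems 2 and 3 place the worst-case exponent of $|A|H$ between $\Delta$ and $\Delta+c$, where $c$ is an absolute constant. In the deterministic binary case, they place the exponent of $|A|$ between $r$ and $r+c$. Restricting attention to deterministic dynamics, as in [3], therefore hides a real cost. Stochastic transitions can make a new state reveal itself only once in about $H$ steps.

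The second question has a negative answer. Theorem 4 applies to every agent, whatever classifiers, options or data it stores. The contrast with automata is sharp. With a fixed start state and state-independent action names, Angluin's algorithm [2] and the tests of [5, 25] add one state at a time at polynomial cost. Under a homomorphism, the test that identifies a state need not work at another state of the same block.

Long curricula remain tractable when the relevant distinctions stay observable. Consider a deterministic lock of length $Jr$ in which the goal tests of $J$ tasks mark every $r$-th state of the correct path. Partition iteration then ends within $r$ rounds, so the cost is $|A|^r$ times a polynomial. With only the final goal test, Theorem 3 gives a lower bound of order $|A|^{Jr}$.

Our results have limits. The upper bounds require an exact homomorphism in the class, labels determined by the abstract state, and a known bound on $\Delta$ or $r$. Algorithm 1 enumerates the models and is not computationally efficient. It returns a policy, and it does not promise an encoder that is correct on unvisited states. A factor $\Delta^{O(\Delta)}$, in addition to the fixed polynomial, separates the stochastic upper and lower bounds.

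## 7 Conclusion

We have quantified the transfer of abstractions proposed by Biza and Platt [3]. Given a class containing an exact homomorphism that refines the old labels, the exponential cost of exploration depends only on what those labels miss. The worst-case exponent is the local number of new abstract states, or the number of rounds of partition iteration for deterministic tasks with binary rewards. Small increments alone do not let an agent accumulate these gains over a curriculum. It must also be able to recognize the states that earlier tasks have distinguished.
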